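# The Stackelberg Game: the cost of going first

Claude

*Autonomous unpublished manuscript*

**Abstract.** White and then Black each place $n\ge2$ points in a rectangle of aspect ratio $\rho\ge1$, and each scores the area closest to their own points in the Manhattan metric. Black is known to secure more than half exactly when $\varepsilon=1-\rho/n$ is positive. We prove that, under optimal play, Black's share then exceeds one half by $\Theta(\varepsilon^2\sqrt{\rho/n})$, uniformly in $n$ and $\rho$. As $\varepsilon\to0$ we find the exact leading constant in two regimes. It is $\frac1{12}-\frac1{24n}$ when $n(n-\rho)\le5$, and an explicit constant $\kappa\approx0.069$ when $n(n-\rho)\to\infty$. In the second regime the regular row is not optimal for White, and a zigzag of periodically varying amplitude is asymptotically optimal.

---

In the One-Round Voronoi Game the players care only about who wins. In the Stackelberg game they care about their scores, so White still has a decision to make when defeat is certain. We shall determine how much White must lose and which arrangements keep the loss that small.

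The arena $\mathcal P$ is an axis-parallel rectangle of length $p$ and height $q\le p$, and $\rho=p/q$. White places a set $W$ of $n\ge2$ points, after which Black places a set $B$ of $n$ further points. With $|\cdot|$ denoting the Manhattan norm, write
$$f(\xi)=\min_{w\in W}|\xi-w|,\qquad V^+(b)=\{\xi\in\mathcal P:|\xi-b|<f(\xi)\}.$$
Black's advantage against $W$ and the *margin* of the game are
$$\Delta(W)=\sup_B \mathit{Area}\Big(\bigcup_{b\in B}V^+(b)\Big)-\frac{pq}2,\qquad \mu(n,\rho)=\inf_W\frac{\Delta(W)}{pq}.$$
Black can claim nearly half of any tied area by shifting $B$ slightly left or right, so near-optimal replies leave almost no area tied. The players' shares are therefore $\frac12\pm\mu$.

The Voronoi game was introduced by Ahn et al. (2004), and White's task here is a continuous instance of the centroid problem of Hakimi (1983). For Euclidean distances, Cheong et al. (2004) showed that Black wins in a square by a fixed margin once $n$ is large, and asked which arrangements limit Black's gain. Fekete and Meijer (2005) identified the winner in every rectangle and asked for the margin as a function of the aspect ratio. Recent bounds for finite sets of customers are given by de Berg and van Wordragen (2026).

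For Manhattan distances, Averbakh et al. (2015) gave an algorithm for the best single reply to a given arrangement. Byrne et al. (2023) proved that White wins precisely when $\rho\ge n$, and explicitly set the margin aside. Byrne (2022) took up the Stackelberg game for $\rho<n$, proposed rows and grids as White's candidate strategies, and studied Black's replies to them. That work does not optimise over White's arrangements, which is what we do here. Throughout, $\varepsilon=1-\rho/n$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $1\le\rho<n$,*
$$c\,\varepsilon^2\sqrt{\rho/n}\ \le\ \mu(n,\rho)\ \le\ C\,\varepsilon^2\sqrt{\rho/n}.$$

In a square, then, Black's share is $\frac12+\Theta(n^{-1/2})$. Near the critical aspect ratio we can say much more.

**Theorem 2.** *Consider any sequence of games with $n\ge2$, $1\le\rho<n$ and $\varepsilon\to0$.*

*(i) If $n(n-\rho)\le5$ then $\mu=\big(\frac1{12}-\frac1{24n}+o(1)\big)\varepsilon^2$.*

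*(ii) If $n(n-\rho)\to\infty$ then $\mu=(\kappa+o(1))\varepsilon^2$, where $\kappa=K/48$ and $K$ is given by (6.2). This constant satisfies $0.0687<\kappa<0.0695$.*

In case (ii), which includes $\rho=n-1$, the regular row concedes $(\frac1{12}+o(1))\varepsilon^2$. White saves about a sixth of this by playing alternately above and below the centre line, with an amplitude that varies periodically over about $\varepsilon^{-1/2}$ points.

Our upper bounds all come from bounding Black's best single point. Both theorems therefore also hold with $\mu$ replaced by $\frac n{pq}\inf_W\sup_b \mathit{Area}(V^+(b))-\frac12$.

After some preparation in Section 1, we give Black a strategy against any arrangement in Section 2, and White a strategy for small $\rho/n$ in Section 3. Sections 4 and 5 reduce the game for small $\varepsilon$ to a one-dimensional variational problem, which is treated in Section 6.

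## 1 Cells, half cells and arms

Let $w=(0,0)$ and $w'=(\alpha,\beta)\neq w$ with $\alpha\ge|\beta|$. Their *vertical bisector* is the curve
$$X=\psi(Y)=\tfrac12(\alpha+|Y-\beta|-|Y|).$$
Points to its left are at least as close to $w$, and points to its right are at least as close to $w'$. If $\alpha>|\beta|$ there are no ties off the curve. The function $\psi$ is 1-Lipschitz and does not increase as $Y$ moves away from $0$. It satisfies
$$\tfrac12(\alpha-|\beta|)\le\psi\le\psi(0)=\tfrac12|w'|\le\alpha.$$
Two points whose vertical separation is strictly the larger have an analogous *horizontal bisector*.

The cell $V^\circ(w)$ is the closed part of $\mathcal P$ on $w$'s side of all its bisectors with white points. This breaks ties by horizontal distance, so the cells tile $\mathcal P$. The axis-parallel lines through $w$ define four *half cells* and four *quarters*. They meet the cell in its right, upper, left and lower *arms*, of lengths $R,U,L,D$.

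The right arm is *inner* if some white point to the right of $w$ has a vertical bisector with $w$. Otherwise it is a *boundary arm* and reaches the side of $\mathcal P$. The other arms are classified likewise. The properties of $\psi$ give two facts.

- **(F1)** If $\xi\in V^\circ(w)$ then the axis-parallel box spanned by $w$ and $\xi$ lies in $V^\circ(w)$.
- **(F2)** If $r$ is the length of the shortest arm, then $V^\circ(w)$ contains the ball of radius $r$ about $w$, and every other white point is at least $2r$ away.

A black point just above $w$ steals, in the limit, all points above $w$ for which $w$ is a nearest white point. Thus Black can take any half cell with one point, as in Byrne et al. (2023).

**Lemma 1.1.** *The sum of $|\mathit{Area}(H)-\frac{pq}{2n}|$ over all $4n$ half cells $H$ is at most $8\Delta(W)$.*

*Proof.* Black may take the $n$ largest of the $2n$ upper and lower half cells. Hence their absolute deviations from a median sum to at most $2\Delta$, and those from the mean to at most $4\Delta$. The same holds for the left and right half cells. ∎

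## 2 Black's strategy: White plays any arrangement

In this section and the next we scale so that $pq=n$. Then $q=\sqrt{n/\rho}>1$ and the mean half cell has area $\frac12$. Let $0<\eta\le\eta_0$, where $\eta_0$ is a small absolute constant. We write $x\lesssim y$ for $x\le y+O(\eta)$ and $x\approx y$ for $x=y+O(\eta)$, with absolute implied constants.

### 2.1 Counting White's flaws

Call $\xi\in\mathcal P$ a *flaw* if one of the following holds:

- (a) $f(\xi)>10$;
- (b) $\xi\in W$ and one of its half cells differs in area from $\frac12$ by more than $\eta^2$;
- (c) $\mathit{Area}(V^+(\xi)\cap\{f\le10\})>\frac12+\eta^2$.

Following Cheong et al. (2004), Black will spend some points on special positions and the rest on half cells.

**Lemma 2.1.** *A set of flaws with pairwise distances greater than $40$ has at most $19\Delta/\eta^2$ elements.*

*Proof.* Lemma 1.1 allows at most $8\Delta/\eta^2$ flaws of type (b).

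Suppose there are $k$ of type (a). If $k>0$ then $p>5$. A black point on such a flaw steals everything within distance $5$, an area of at least $2$. These points thus steal a total area $S\ge2k$, and $k\le n$. Black uses the other points on the $n-k$ upper and lower half cells with the most area remaining, and scores at least
$$S+\frac{(n-k)(n-S)}{2n}\ge\frac n2+\frac{S-k}2.$$
Hence $k\le2\Delta$.

Suppose there are $k$ of type (c). A cell meeting $V^+(\xi)\cap\{f\le10\}$ has its white point within $20$ of $\xi$. So no cell meets two of these sets, and $k\le n$. Moreover $V^+(\xi)$ misses at least one half of every cell, by the shape of the bisectors. Black plays the $k$ flaws and takes $n-k$ half cells that avoid these sets and belong to distinct cells. Lemma 1.1 gives $\Delta\ge k\eta^2-8\Delta$. ∎

### 2.2 $V^\circ(w)$ far from any flaw

Call $w\in W$ *sound* if there is no flaw within distance $40$. Part (i) below is a quantitative form of the lemmas on arms quoted in Byrne (2022).

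**Lemma 2.2.** *Let $w$ be sound. Then $V^\circ(w)$ lies within distance $10$ of $w$, each arm has length at least $\frac1{50}$, and each inner arm stops at least $\frac1{50}$ short of the side it points to. Moreover:*

*(i) if the right arm is inner then $U\approx D\lesssim L$, and likewise for the other three arms;*

*(ii) if two perpendicular arms are inner then all four arms are $\approx r$, the shortest, and both the quarter between those two arms and the opposite quarter have area $\approx r^2/2$.*

*Proof.* By (F1), a cell reaching beyond distance $10$ has a flaw within $11$ of its white point. So the first claim holds for $w$ and for every white point within $20$ of $w$. The half cells of these points have area at least $0.4$ and breadth at most $20$, which bounds their arms from below. An inner right arm of $w$ ends no further right than the white point that terminates it. That point is within $20$ of $w$ and has its own right arm, which proves the third claim.

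Put $w=(0,0)$, $b=(\eta,\eta)$ and $b_\pm=(\eta\mp\sigma,\eta\pm\sigma)$, and let $\sigma\downarrow0$. In the limit $b_+$ and $b_-$ both steal all of $V^+(b)$. The point $b_+$ steals the upper half cell apart from a strip of area at most $\eta L$ and a triangle of area $\eta^2/2$. The point $b_-$ does the same for the right half cell, with $D$ in place of $L$.

Both points also steal outside the cell. Take $(X_0,Y_0)\in V^\circ(w)$ with $X_0,Y_0>0$. For $\eta<Y<Y_0$ let $(X,Y)$ be the rightmost point of the cell at height $Y$, so that $X\ge X_0$. For $0<t<\eta$ the point $\xi=(X+t,Y)$ satisfies
$$|\xi-b|=|X+t-\eta|+Y-\eta<X+Y-t\le f(\xi).$$
If the right arm is inner, these points lie in $\mathcal P$ and fill an area of at least $\eta(Y_0-\eta)$. If the upper arm is inner, we similarly gain $\eta(X_0-\eta)$ above the cell. The two gains lie on opposite sides of the line $X=X_0$.

All of these regions are within $11$ of $w$, where $f\le10$, and $b_\pm$ are not flaws. Therefore
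$$\chi_RY_0+\chi_UX_0\le\min(L,D)+5\eta,\tag{2.1}$$
where $\chi_R$ and $\chi_U$ are the indicators that the right and upper arms are inner.

Horizontal bisectors keep a positive distance from the line $Y=0$, so $X_0$ may be taken arbitrarily close to $R$. Likewise $Y_0$ may be taken arbitrarily close to $U$, unless $W$ contains a point $w'=(\alpha,\alpha)$ with $0<\alpha<U$. In that case take $\alpha$ minimal, so that $Y_0$ may approach $\alpha$. We claim that $U\lesssim\alpha$ if the right arm is inner.

First, $b_+$ steals the points $\xi$ above even when $X=0$, so $U\lesssim L$. Now suppose $U>\alpha+\eta$. The part of the upper left quarter above height $\alpha$ is equidistant from $w$ and $w'$. A black point just above $w'$ steals this part together with a half cell of $w'$, so the part has area at most $2\eta^2$. By (F1), the cell extends at most $2\eta$ to the left at height $\alpha+\eta$. If a horizontal bisector stops it there, then $U\le\alpha+3\eta$ by the Lipschitz property. Otherwise $L\le\alpha+3\eta$. Either way the claim holds.

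Thus an inner right arm gives $U\lesssim\min(L,D)$, and an inner upper arm gives $R\lesssim\min(L,D)$. Reflection in the axes yields (i).

For (ii), say the right and upper arms are inner. Then $U\approx D\lesssim L\approx R\lesssim D$. By (2.1) and (F2), the upper right quarter lies between the triangles with legs $r$ and $r+O(\eta)$. Opposite quarters differ in area by the difference of two half cells, which is $O(\eta^2)$. ∎

### 2.3 $V^\circ(w)$ touching the boundary of $\mathcal P$

A sound cell in the interior is thus almost a diamond. Diamonds cannot line a horizontal side, and this is the source of Black's advantage.

**Lemma 2.3.** *Let $\xi_0$ be the bottom left corner of $\mathcal P$, or a point of the bottom side at least $200$ from both vertical sides. If there is no flaw within $200$ of $\xi_0$ then $q\lesssim1$.*

*Proof.* All white points within $160$ of $\xi_0$ are sound.

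**The corner.** The left and lower arms of a cell containing $\xi_0$ are boundary arms, and its lower left quarter has area $LD$. By Lemma 2.2(ii) the other two arms are not both inner. Since $n\ge2$, exactly one is. If it is the right arm, then $L\gtrsim U\approx D\approx q/2$ and the left half cell is an $L\times q$ rectangle. Hence $\frac12\gtrsim q^2/2$. If it is the upper arm, the same reasoning gives $q\le p\lesssim1$.

**The side.** The $O(1)$ cells in question have inner horizontal arms. By Lemma 2.2 each is of one of two kinds.

- A *diamond* has an inner vertical arm. Its four quarters have area $\approx r^2/2$, so $r\approx1/\sqrt2$. It meets the horizontal sides of $\mathcal P$ in length $O(\sqrt\eta)$. Indeed, by (F1), a contact of length $\ell$ in one quarter adds at least $\frac12\min(\ell,r)^2$ to the triangle supplied by (F2).
- A *column* has two vertical boundary arms, and $U\approx D\approx q/2\lesssim R$.

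So columns cover the bottom side within $100$ of $\xi_0$, apart from a length $O(\sqrt\eta)$. In particular $q\le20$, and the same is then true of the segment of the top side directly above. Since $f$ is 1-Lipschitz, $f\ge q/2-O(\sqrt\eta)$ on both segments. Every white point between them therefore lies within $\zeta=O(\sqrt\eta)$ of the horizontal centre line.

Take a column within horizontal distance $11$ of $\xi_0$. The bisectors bounding it are vertical, and each varies horizontally by at most $2\zeta$. Its right half cell therefore contains an $(R-2\zeta)\times q$ rectangle, whence
$$q^2\le1+O(\zeta+\eta).$$
This gives $q<1.1$, which leaves no room for diamonds. All the cells are then columns, so we may take $\zeta=O(\eta)$, and the same inequality gives $q\lesssim1$. ∎

**The lower bound in Theorem 1.** Write the conclusion of Lemma 2.3 as $q\le1+C_0\eta$, and choose $\eta=\min\{\eta_0,(q-1)/(2C_0)\}$ so that it fails. Then every admissible $\xi_0$ has a flaw within $200$. Taking such points at intervals of $500$ from the corner, we find at least $p/700$ flaws more than $40$ apart. Lemma 2.1 gives $\Delta/(pq)\ge\eta^2/(13300\,q)$. Since $\varepsilon=1-q^{-2}\le\min\{1,2(q-1)\}$, this is at least $c\varepsilon^2/q$. ∎

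The same tools show that grids are far from optimal when $n/\rho$ is large.

**Corollary 2.4.** *There is an absolute $c>0$ such that, if $n>400\rho$, every regular $a\times b$ grid $W$ has $\Delta(W)\ge c\,pq$.*

*Proof.* Take $\eta=\eta_0$. Since $q>20$, a sound cell would have two perpendicular inner arms. By Lemma 2.2(ii) its quarters could not all be rectangles. So no point of the grid is sound, and every point of $\mathcal P$ is within $50$ of a flaw. Now apply Lemma 2.1. ∎

## 3 White plays a diamond lattice

Diamond-shaped service regions are familiar in non-competitive rectilinear location (see, for example, Xie & Ouyang, 2014), and Lemma 2.2 suggests that White should use them too.

**Lemma 3.1.** *If $q\ge10$ then White can ensure that $\mathit{Area}(V^+(b))\le\frac12+\frac5q$ for every $b$.*

*Proof.* Define $r\le1$ by $2r^2=(1+4/q)^2$, and let $\Gamma=\{(ri,rj):i,j\in\mathbb Z,\ i+j\text{ even}\}$. The balls of radius $r$ about $\Gamma$ tile the plane, and at most $(p+4r)(q+4r)/(2r^2)\le n$ of them meet $\mathcal P$. White plays the point of $\mathcal P$ nearest to each of their centres and places any spare points arbitrarily. Then $f\le\operatorname{dist}(\cdot,\Gamma)\le r$ on $\mathcal P$.

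The translates of $V^+(b)$ by $\Gamma$ are consequently disjoint. They lie in the periodic set of points strictly closer to $b+\Gamma$ than to $\Gamma$. This set has density at most $\frac12$, because $\xi\mapsto b-\xi$ exchanges $\Gamma$ and $b+\Gamma$. Hence $\mathit{Area}(V^+(b))\le r^2\le\frac12+\frac5q$. ∎

This is the upper bound of Theorem 1 for $q\ge10$. If $q<10$, the regular row has $f\le6$, so each black point steals a bounded area. That suffices when $\varepsilon$ exceeds an absolute constant. Small $\varepsilon$ is covered in Section 5.1.

## 4 White plays a zigzag

From now on $\varepsilon$ is small. We rescale so that $\mathcal P=[0,ns]\times[-\frac12,\frac12]$ with $s=1-\varepsilon$, and label White's points $w_i=(x_i,y_i)$ from left to right. Put
$$g_i=x_{i+1}-x_i,\qquad a_i=\tfrac12(g_{i-1}+g_i),\qquad e_i=y_{i-1}+2y_i+y_{i+1},$$
with the conventions $g_0=2x_1$, $g_n=2(ns-x_n)$, $y_0=y_1$ and $y_{n+1}=y_n$. Then $\sum a_i=ns$.

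Call the index $i$ *regular* if $|y_j|\le\frac1{100}$ and $|g_j-1|\le\frac1{100}$ whenever these are defined and $|j-i|\le2$.

**Lemma 4.1.** *For sufficiently small $\varepsilon$, any arrangement $W$ has $O(\Delta(W))$ irregular indices.*

*Proof.* We use the scaling of Section 2, which differs from the present one by a factor $1+O(\varepsilon)$. Fix a small $\eta$ and assume $q\le1+\eta$.

A sound point has $L,R\gtrsim\frac12$, since its half cells have height at most $q$. Suppose both horizontal arms were boundary arms. Then a vertical arm would be inner, and the opposite arm would be $\gtrsim p/2\gtrsim1$. This leaves only $O(\eta)$ for the inner arm, which is impossible. So a horizontal arm is inner and $U\approx D$. Now either $U+D=q$, or one of $U,D$ is $\gtrsim L$. In both cases $U,D\gtrsim\frac12$. Sound points therefore lie within $O(\eta)$ of the centre line and, by (F2), at distance $\gtrsim1$ from all other white points.

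Suppose $V^\circ(w_i)$ contains a point with no flaw within $200$. The nearby gaps are at most $20$, so $w_j$ is sound for $|j-i|\le3$. For $|j-i|\le2$, the left and right half cells of $w_j$ then have areas $\approx g_{j-1}/2$ and $\approx g_j/2$. Hence these gaps are $\approx1$, and $i$ is regular.

By Lemma 2.1 the irregular cells thus have total area $O(\Delta)$. By Lemma 1.1 there are $O(\Delta)$ of them. ∎

Let $i$ be regular. In the slab between $x_{i-1}$ and $x_{i+1}$, extended to the side of $\mathcal P$ if $i$ is $1$ or $n$, only $w_i$ and its neighbours can be nearest white points. Since $\int_{-1/2}^{1/2}|Y-y|\,dY=\frac14+y^2$, the left and right half cells of $w_i$ have areas
$$\tfrac12(g_{i-1}+y_{i-1}^2-y_i^2)\quad\text{and}\quad\tfrac12(g_i+y_{i+1}^2-y_i^2).\tag{4.1}$$

**Theft from between $w_i$ and $w_{i+1}$.** Suppose $b=(x,y)$ lies horizontally between these points and has a vertical bisector with each. The region between the two bisectors contains $V^+(b)$ and has area
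$$\tfrac12(g_i+y_i^2+y_{i+1}^2)-y^2.\tag{4.2}$$
For $b=(\frac12(x_i+x_{i+1}),0)$ this is exactly the area of $V^+(b)$.

**Theft from above $w_i$.** Let $b=w_i+(u-v,u+v)$ with $u,v>0$, and move the origin to $w_i$. Abbreviate
$$y=y_i,\quad h=\tfrac12-y,\quad g=g_i,\quad g'=g_{i-1},\quad d=y_{i+1}-y,\quad d'=y_{i-1}-y.$$
Assume that
$$2\max(u,v)\le\min(g-|d|,\,g'-|d'|).\tag{4.3}$$
The bisector of $b$ and $w_i$ has height $u$ on the left and $v$ on the right, joined by a diagonal. By (4.3), the bisectors of $b$ with $w_{i\pm1}$ are vertical and lie on either side of this diagonal.

The area between the $Y$-axis and the right bisector, above height $v$, is
$$\int_v^h\tfrac12\big(u-v+g+|Y-d|-|Y-u-v|\big)\,dY=(h-v)\big(\tfrac{g-d}2+u\big)+\tfrac12(d-v)_+^2-\tfrac12u^2.$$
Add the corresponding term on the left and subtract $\frac12(u-v)^2$ for the diagonal. The three bisectors then enclose the area
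$$\begin{aligned}\Theta_i(u,v)={}&\frac{a_i}2-\frac{e_i}4+y(1-a_i)+\frac{y(d+d')}2+u\Big(\frac{1-g'+d'}2-y\Big)+v\Big(\frac{1-g+d}2-y\Big)\\&-(u^2+uv+v^2)+\tfrac12(d-v)_+^2+\tfrac12(d'-u)_+^2.\end{aligned}\tag{4.4}$$
For $i=1$ the side of $\mathcal P$ replaces the left bisector, and the area is smaller by $v(h-u)-\frac12v^2\ge0$. The case $i=n$ is symmetric.

This area always bounds that of $V^+(b)$. If $u,v\le\frac1{100}$ the two are equal, and $V^+(b)$ lies within horizontal distance $0.6$ of $w_i$. We allow $u=0$ or $v=0$ as limits, so $\Theta_i(0,0)$ is the area of the upper half cell. Theft from below is given by reflection.

For the regular row and $1<i<n$, (4.4) has maximum $\frac s2+\frac{\varepsilon^2}{12}$ at $u=v=\varepsilon/6$. This is the Section II optimum of Byrne (2022).

## 5 Black's optimal strategy: White plays a zigzag

Describe White's heights by their alternating amplitude:
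$$y_i=(-1)^i\frac\varepsilon4z_i,\qquad z_i'=\frac{z_{i+1}-z_i}{\sqrt\varepsilon},\qquad z_i''=\frac{z_{i-1}-2z_i+z_{i+1}}\varepsilon.$$
Then $z_0=-z_1$, $z_{n+1}=-z_n$ and $-e_i/4=(-1)^i\frac{\varepsilon^2}{48}\cdot3z_i''$.

Suppose $z_i,z'_{i-1},z_i'=O(1)$, so that $d,d'=-2y+O(\varepsilon^{3/2})$. Writing $y=\varepsilon z/4$ and $u=v=\varepsilon k/4$ with $k=O(1)$, we obtain
$$\Theta_i=\frac{a_i}2-\frac{e_i}4+\frac{\varepsilon^2}{48}G(z,k)+O\big(\varepsilon^{5/2}+\varepsilon|g-s|+\varepsilon|g'-s|\big),\tag{5.1}$$
where
$$G(z,k)=3\big[4z-2z^2+4k(1-z)-3k^2+(-2z-k)_+^2\big].$$
This is concave in $k$, and its maximum $H(z)$ over $k\ge0$ is as follows.

| Optimum $k$ | $H(z)$ | Condition |
|---|---|---|
| $1$ | $6(1+z)^2$ | $z\le-\frac12$ |
| $\frac23(1-z)$ | $4+4z-2z^2$ | $-\frac12\le z\le1$ |
| $0$ | $12z-6z^2$ | $1\le z$ |

### 5.1 Black's best point

**Lemma 5.1.** *Suppose that $z_i,z_i',z_i''=O(1)$ and $g_i=s+O(\varepsilon^2)$ for all $i$. Then, up to an error $O(\varepsilon^{5/2})$, no black point steals more than the largest of*
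$$\frac{a_i}2+\frac{\varepsilon^2}{48}\big(H(\pm z_i)\pm3z_i''\big)\quad(1\le i\le n),\qquad\frac{g_i}2+\frac{\varepsilon^2}{48}\cdot3z_i^2\quad(0\le i\le n).$$

*Proof.* If $b$ has a vertical bisector with every white point, then either (4.2) applies or $b$ lies beyond an end point. In the latter case it steals at most $g_0/2$ or $g_n/2$. Otherwise we may assume, by reflection, that $b=w_i+(u-v,u+v)$ with $u,v>0$.

Suppose (4.3) holds. The quantities $d,d'$ and the coefficients of $u,v$ in (4.4) are $O(\varepsilon)$, so $\Theta_i$ is maximised where $u,v=O(\varepsilon)$. There we may replace $d,d'$ by $-2y$ and $g,g'$ by $s$ in all but the first two terms, at a cost of $O(\varepsilon^{5/2})$. The resulting function is concave and symmetric in $u,v$. It is therefore maximised with $u=v$, and (5.1) applies.

If (4.3) fails then, up to reflection, $b=w_i+(\frac12,\frac12)+O(\varepsilon)$. Take the origin at $w_i$. Apart from a sliver of area $O(\varepsilon)$, the bisector with $w_i$ confines $V^+(b)$ to $Y>0$ and $X>\frac12-Y-O(\varepsilon)$. Since $f\le\frac12+|Y|+O(\varepsilon)$, we also have $X<\frac12+2Y+O(\varepsilon)$. The area is then at most $\frac38+O(\varepsilon)$. ∎

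Applied to the regular row, the lemma gives $\mu=O(\varepsilon^2)$ for small $\varepsilon$. This completes the proof of Theorem 1.

### 5.2 Black's best arrangement

The best points of Lemma 5.1 may overlap one another. To prevent this, Black uses the optimal $k$ only for $z\ge-1$, and uses $k=-z$ for $z<-1$. Then $y+u\ge0$ in every case, so the stolen region does not cross the centre line. Since $G(z,-z)=0$ for $z<0$, the function $H$ is replaced by
$$\tilde H(z)=H(z)\ \ (z\ge-1),\qquad\tilde H(z)=0\ \ (z\le-1).$$
Black may alternate between theft from above and from below, in either of two phases, or may play in the gaps. These three choices give the cost
$$\mathcal L(z,z'')=\max\{\tilde H(z)+3z'',\ \tilde H(-z)-3z'',\ 3z^2\}.$$

The *gain* of a set $J$ of indices is the supremum of the area that $|J|$ black points can steal from its cells, less half the total area of those cells. Gains are non-negative, and the gains of disjoint sets sum to at most $\Delta$.

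A *run* is a set of at least two consecutive regular indices. In a run, Black may play at the middle of each gap on the centre line and use the last point on the larger of the two outer half cells. By (4.2) the gain is at least
$$\sum_{i,i+1\in J}\tfrac12(y_i^2+y_{i+1}^2).\tag{5.2}$$
Let $E(J)$ be the sum of $y_i^2$ over $J$ plus the sum of $|\mathit{Area}-s/2|$ over the half cells of $J$. By (5.2) and Lemma 1.1, disjoint runs satisfy
$$\sum_JE(J)\le10\Delta.\tag{5.3}$$

Suppose that a run of $m$ indices has $E(J)\le\Lambda m\varepsilon^2$, and allow constants to depend on $\Lambda$. Formula (4.1) bounds the sum of $|g_i-s|$. The formula for $\Theta_i(0,0)$, with $\varepsilon|y|\le\varepsilon^2+y^2$, then bounds the sum of $|e_i|$. We obtain
$$\sum z_i^2+\sum|z_i''|+\varepsilon^{-2}\sum|g_i-s|=O(m).\tag{5.4}$$
The sums are over $J$, its interior indices and its internal gaps respectively. If $J=\{1,\dots,n\}$, the end indices and end gaps may be included.

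By a *spline* we mean a $C^1$ function with finitely many quadratic pieces.

**Lemma 5.2.** *Let $J$ be a run of $m$ indices with $E(J)\le\Lambda m\varepsilon^2$ and $1/\Lambda\le m\sqrt\varepsilon\le\Lambda$, and put $\tau=(m-2)\sqrt\varepsilon$. For small $\varepsilon$ there is a spline $z$ on $[0,\tau]$ such that the gain of $J$ is at least*
$$\frac{\varepsilon^{3/2}}{48}\Big(\int_0^\tau\mathcal L(z,z'')\,dt-O(\varepsilon^{1/4})\Big).$$
*If $J=\{1,\dots,n\}$ then also $z(0),z(\tau)=O(\varepsilon^{1/4})$.*

*Proof.* By (5.4) the slopes $z_i'$ have total variation $O(1)$. So $(z_i)$ is within $O(1)$ of an affine sequence, which must have mean square $O(1)$. It follows that $z_i,z_i'=O(1)$ throughout $J$.

Divide the interior indices into blocks of between $\varepsilon^{-1/4}$ and $3\varepsilon^{-1/4}$ consecutive indices. In a block, let Black steal alternately from above and below with the values of $k$ just chosen, taking plain half cells at the two ends. Everything stolen lies in the cells of the block.

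Regions two or more indices apart are disjoint. Consecutive regions lie on opposite sides of the centre line, except for an overlap of $O(\varepsilon^2)$ at each end of the block. By (4.1), the cells of the block have total area $\sum a_i+O(\varepsilon^2)$. Hence, by (5.1) and (5.2), Black gains from the block at least
$$\frac{\varepsilon^2}{48}\max\Big\{\sum(\tilde H(z_i)+3z_i''),\ \sum(\tilde H(-z_i)-3z_i''),\ \sum3z_i^2\Big\},$$
up to errors whose total over all blocks is $O(m\varepsilon^{9/4})=O(\varepsilon^{7/4})$.

Give each interior index a time interval of length $\sqrt\varepsilon$. If $j$ is the first such index, put $z(0)=z_j$ and $z'(0)=z'_{j-1}$. On each block let $z''$ be the mean of the $z_i''$ in that block.

Then $z'$ agrees with the discrete slope at the end of every block. Within a block they differ by at most the variation of the discrete slopes there. Blocks last a time $O(\varepsilon^{1/4})$, so $z(t)=z_i+O(\varepsilon^{1/4})$ on the interval of $i$. As $\tilde H$ is locally Lipschitz, the bound follows. Finally, if $J=\{1,\dots,n\}$ then $z_0=-z_1$ and $z_{n+1}=-z_n$ force $z_1,z_n=O(\sqrt\varepsilon)$. ∎

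## 6 White's optimal strategy: a wave

White must therefore minimise the average of $\mathcal L$. The row, $z\equiv0$, costs $4$, and no constant amplitude costs less. To do better White must let the amplitude vary.

Define an even function $Q$ and an odd function $N$, with $Q+N=H$ on $[0,\infty)$, as follows.

| $Q(z)$ | $N(z)$ | Condition |
|---|---|---|
| $4-2z^2$ | $4z$ | $0\le z\le\frac12$ |
| $3+2(1-z)^2$ | $3-4(1-z)^2$ | $\frac12\le z\le1$ |
| $3z^2$ | $12z-9z^2$ | $1\le z$ |

Then
$$\mathcal L=Q+|3z''+N|\quad(|z|\le1),\qquad\mathcal L=\max\{Q,\ Q+3z''+N,\ -3z''\}\quad(z\ge1).\tag{6.1}$$
The natural candidates are the periodic solutions of $3z''=-N(z)$, which we call *waves*. The wave of amplitude $A<\frac43$ has speed $\omega_A(z)$, quarter period $T(A)$ and mean cost $M(A)$, where
$$\omega_A(z)=\Big(\frac23\int_z^AN\Big)^{1/2},\qquad T(A)=\int_0^A\frac{dz}{\omega_A},\qquad M(A)=\frac1{T(A)}\int_0^A\frac{Q\,dz}{\omega_A}.$$
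Set
$$K=\min_{1/2\le A\le1.06}M(A).\tag{6.2}$$

### 6.1 White's best wave

For $\omega\ge0$ let $F_\lambda(\omega)=\int_0^1(Q-\lambda)(\omega^2+\omega_1^2)^{-1/2}dz$.

**Lemma 6.1.** *We have $3.3\le K\le3.334$. The function $F_K$ is non-negative, and it is increasing on $[0,\frac12]$.*

*Proof.* We have $\omega_1^2=\frac{11}9-\frac43z^2$ for $z\le\frac12$, and $\omega_1^2=2x-\frac89x^3$ for $x=1-z\le\frac12$. Substituting $x=\sigma^2/2$ and putting $\theta=\arcsin\sqrt{3/11}$, we find
$$T(1)=\int_0^1\frac{d\sigma}{\sqrt{1-\sigma^4/9}}+\frac{\sqrt3}2\theta=1.4875\ldots,$$
$$\int_0^1\frac{Q-3}{\omega_1}dz=\frac12\int_0^1\frac{\sigma^4\,d\sigma}{\sqrt{1-\sigma^4/9}}+\frac{\sqrt3}{24}\theta+\frac{\sqrt2}4=0.4964\ldots,$$
where the remaining integrals are evaluated by the binomial series. Hence $K\le M(1)<3.334$ and $F_{3.3}(0)>0.05$.

Let $\lambda\ge3.3$, and consider $F_\lambda'(\omega)=\omega\int_0^1(\lambda-Q)(\omega^2+\omega_1^2)^{-3/2}dz$. For $x\le\frac12$ we use
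$$\lambda-Q\ge0.3-2x^2,\qquad\tfrac{16}9x\le\omega_1^2\le2x,\qquad\omega x\big(\omega^2+\tfrac{16}9x\big)^{-3/2}\le\tfrac{\sqrt3}8.$$
For $z\le\frac12$ we use $Q-\lambda\le0.7-2z^2$ and $\omega_1^2\ge\frac89$. Together these give
$$F_\lambda'(\omega)\ge0.3-\frac{0.3\,\omega}{\sqrt{1+\omega^2}}-\frac{\sqrt3}{32}-\frac{4\omega}{15(\omega^2+8/9)^{3/2}}.$$
The right side decreases on $[0,\frac12]$ and exceeds $0.001$ at $\frac12$. So $F_\lambda'>0$ on $(0,\frac12]$.

Next we show that $M(A)\ge3.3$. If $A\le1$ then $N$ increases on $[0,A]$, so $\sqrt{A-z}/\omega_A(z)$ decreases, as does $Q$. Chebyshev's integral inequality for the weight $(A-z)^{-1/2}$ gives
$$M(A)\ge\int_0^1Q(A(1-\sigma^2))\,d\sigma\ge\int_0^1Q(1-\sigma^2)\,d\sigma=\frac{44+4\sqrt2}{15}>3.3.$$
If $1<A\le1.06$ then $\omega_A(1)<\frac12$. Let $t_1$ be the time the wave takes to climb from $1$ to $A$. Its deceleration there is at least $2.6/3$, so $\int(z-1)\,dt\ge2.6\,t_1^3/9$. Hence
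$$T(A)(M(A)-3.3)=F_{3.3}(\omega_A(1))+\int_0^{t_1}(3z^2-3.3)\,dt\ge0.05+\tfrac{26}{15}t_1^3-0.3\,t_1>0.$$

Finally, $F_K(0)=T(1)(M(1)-K)\ge0$. On $[0,1]$ the function $Q-K$ changes sign once, from positive to negative. Multiplying the integrand by the non-negative decreasing factor $\omega_1/\sqrt{\omega^2+\omega_1^2}$ therefore keeps the integral non-negative. ∎

### 6.2 No other profile does better

The next proof uses the classical method of fields of extremals, the field being the family of waves.

**Lemma 6.2.** *Every spline $z$ on $[0,\tau]$ satisfies $\int_0^\tau\mathcal L(z,z'')\,dt\ge K\tau-16$.*

*Proof.* Call $\int(\mathcal L-K)\,dt$ the *excess* of a time interval. We first show that the excess is non-negative on a *rise*, by which we mean an interval on which $z$ increases from $0$ to some $A$, has positive speed $\omega=z'$ in between, and ends at rest. If $A\le\frac12$ this is clear, since $\mathcal L\ge Q\ge3.5$.

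**A rise below height 1.** For $0\le z\le1.06$ define
$$S(z,\omega)=\int_0^z\frac{Q(\zeta)-K}{\Omega(\zeta)}\,d\zeta,\qquad\Omega(\zeta)=\Big(\omega^2+\frac23\int_\zeta^zN\Big)^{1/2}.$$
Along the rise,
$$\frac{dS}{dt}=Q-K+\frac{S_\omega}3(3z''+N),\qquad S_\omega=\omega\int_0^z\frac{K-Q}{\Omega^3}\,d\zeta.\tag{6.3}$$

We claim that $|S_\omega|\le3$ if $z\ge\frac12$ or $\omega\ge\omega_{1/2}(z)$. We have $|K-Q|\le1$ throughout, $N\ge1$ on $[\frac14,1.06]$, and $\Omega\ge\frac12$ for $\zeta\le\frac14$. If $z\le\frac14$ this gives $|S_\omega|\le1$. Otherwise, since $N\,d\zeta=-3\Omega\,d\Omega$, the range $[\frac14,z]$ contributes at most $3-3\omega/\Omega(\frac14)$. The range $[0,\frac14]$ contributes at most $\omega/\Omega(\frac14)$, which proves the claim. By (6.1), it follows that $dS/dt\le\mathcal L-K$ in this region while $z\le1$.

In the remaining region write $\omega_*=\omega_{1/2}(z)>\omega$, and replace $S$ by $S(z,\omega_*)+3(\omega-\omega_*)$. The time derivative of this function is
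$$\frac\omega{\omega_*}(H-K)+3z''\le H-K+3z''\le\mathcal L-K.$$
The modified $S$ is continuous and is non-positive at $z=0$, and a spline changes region only finitely often. So whenever $\frac12\le z\le1$, the excess accumulated so far is at least $S(z,\omega)$.

If $A\le1$ we are done, since $S(A,0)=T(A)(M(A)-K)\ge0$. If $A>1$, let $\omega^\circ$ be the speed at height $1$. The excess up to that moment is at least $F_K(\omega^\circ)\ge0$.

**A slow passage, $\omega^\circ\le\frac12$.** Put $Z=\sqrt{K/3}\in(1,1.06)$, and continue with the function
$$\hat S=S(z,\min\{\omega,\omega_Z(z)\})\quad(1\le z\le Z),\qquad\hat S=S(Z,0)\quad(z\ge Z).$$
Where $\omega<\omega_Z(z)$ we have $\Omega(1)<\frac12$, and so Lemma 6.1 gives
$$S_\omega=\omega\Big(\frac{F_K'(\Omega(1))}{\Omega(1)}+\int_1^z\frac{K-Q}{\Omega^3}\,d\zeta\Big)\ge0.$$
Thus $0\le S_\omega\le3$ there, and (6.1) and (6.3) give $d\hat S/dt\le\mathcal L-K$. Elsewhere $d\hat S/dt$ is $(Q-K)\omega/\omega_Z$ for $z<Z$ and $0$ for $z>Z$. Both are at most $Q-K$.

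The function $\hat S$ starts at no more than $F_K(\omega^\circ)$ and ends at $S(\min\{A,Z\},0)\ge0$. Hence the total excess of the rise is non-negative.

**A fast passage, $\omega^\circ>\frac12$.** It suffices to show that the rest of the rise, say $[0,t_1]$, has non-negative excess. If $t_1\le3\omega^\circ/K$ this follows from $\mathcal L\ge-3z''$.

Otherwise $t_1^2>0.2024$. The function $\varphi(t)=0.168(1-(1-t/t_1)^2)$ then satisfies $\varphi''+2(1-\varphi)\ge0$. Now
$$\mathcal L\ge(1-\varphi)3z^2+\varphi(12z-6z^2+3z'')\ge3+3\varphi+6(1-\varphi)(z-1)+3\varphi z''.$$
Integration by parts gives $\int\varphi z''=\int\varphi''(z-1)$. Therefore $\int\mathcal L\ge\int(3+3\varphi)=3.336\,t_1\ge Kt_1$.

**A general spline.** Note that $\mathcal L\ge4+3z''$ for $0\le z\le\frac43$, and $\mathcal L\ge4$ for $z\ge\frac43$. The cost is unchanged by $z\mapsto-z$ and by reversing time. Cut $[0,\tau]$ at the zeros of $z'$. Constant pieces have $\mathcal L\ge4$.

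Consider a monotone piece between two zeros of $z'$. If $z$ vanishes on it, the piece consists of at most two rises, up to symmetry. If not, we may take $z$ positive and increasing. Since $z'$ starts at $0$ and stays non-negative, the two bounds just noted make the excess non-negative.

There remain at most two monotone end pieces. On them $\mathcal L\ge K$ outside at most four time intervals, on each of which $\frac12<|z|<\frac43$. On such an interval take $z$ positive and increasing. Within one unit of time, either the interval ends or $z'\le1$ at some moment. The excess up to that moment is at least $-1$, because $\mathcal L\ge3$. The excess after it is at least $-3$. The total excess is thus at least $-16$. ∎

### 6.3 The value of the game

We now prove Theorem 2. Note that $n(n-\rho)=n^2\varepsilon$ and $\mathit{Area}(\mathcal P)=(1+o(1))n$. For the lower bounds we may assume $\Delta(W)\le n\varepsilon^2$.

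**Black's guarantee when $n^2\varepsilon\to\infty$.** Fix a large $\Lambda$ and put $m=\lfloor\Lambda/\sqrt\varepsilon\rfloor$. By Lemma 4.1, disjoint runs of length $m$ cover all but $O((n\varepsilon^2+1)m)=o(n)$ indices. By (5.3), those with $E(J)>\Lambda m\varepsilon^2$ cover at most $10n/\Lambda$ indices. Applying Lemmas 5.2 and 6.2 to the others gives
$$\Delta\ge\frac{n\varepsilon^2}{48}\Big(1-\frac{10}\Lambda-o(1)\Big)\Big(K-\frac{16}\Lambda-o(1)\Big).$$
Since $\Lambda$ is arbitrary, $\mu\ge(\kappa-o(1))\varepsilon^2$.

**White's guarantee when $n^2\varepsilon\to\infty$.** Let $z$ be a wave with $M(A)=K$ and $z(0)=0$. Choose $\delta=(1+o(1))\sqrt\varepsilon$ so that $n\delta$ is a multiple of $2T(A)$. White plays
$$z_i=z\big((i-\tfrac12)\delta\big),\qquad y_i=(-1)^i\frac\varepsilon4z_i,\qquad g_i=\bar g-\frac{\varepsilon^2}{24}Q(z_i).$$
The end conventions hold because $z$ is odd about both $0$ and $n\delta$. The condition $\sum a_i=ns$ fixes $\bar g=s+(K+o(1))\varepsilon^2/24$.

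On a wave, $H(\pm z)\pm3z''$ and $3z^2$ are all at most $Q(z)$. For $|z|\le1$ this is (6.1). For $z\ge1$ the three values are $3z^2$, $6-3z^2$ and $3z^2$, and the case $z\le-1$ is symmetric. By Lemma 5.1, every black point therefore steals at most $\bar g/2+o(\varepsilon^2)=\frac s2+(\kappa+o(1))\varepsilon^2$. This proves (ii).

**Black's guarantee when $n^2\varepsilon\le5$.** Now $\Delta\to0$, so all indices are regular, and (5.4) holds for $J=\{1,\dots,n\}$. Passing to a subsequence, we may assume that $n\sqrt\varepsilon$ converges.

Suppose first that the limit is positive, so that $n\to\infty$, and take $z$ from Lemma 5.2. Put
$$\varphi(t)=\frac13\Big(\frac{\cos((2t-\tau)/\sqrt3)}{\cos(\tau/\sqrt3)}-1\Big).$$
Since $\tau\le\sqrt5$ we have $\cos(\tau/\sqrt3)>\frac14$, and so $0\le\varphi\le1$. Also $\varphi(0)=\varphi(\tau)=0$ and $-3\varphi''=4\varphi+\frac43$.

The tables give $Q(z)\ge4-\frac43|z|$ and $\tilde H(-|z|)\ge4-\frac{16}3|z|$. Hence
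$$\mathcal L\ge(1-\varphi)Q+\varphi\big(\tilde H(-|z|)-3\operatorname{sgn}(z)z''\big)\ge4+3\varphi''|z|-3\varphi\operatorname{sgn}(z)z''.$$
The distributional second derivative of $|z|$ is $\operatorname{sgn}(z)z''$ plus non-negative point masses (Kato's inequality). Integrating by parts and using $z(0),z(\tau)=o(1)$, we get $\int\mathcal L\ge4\tau-o(1)$. Thus $\Delta\ge(\frac1{12}-o(1))n\varepsilon^2$.

Suppose instead that the limit is zero. By (5.4), the differences $z_{i+1}-z_i$ for $0\le i\le n$ lie within $O(n\varepsilon)$ of one another. Their sum, with the first and last terms halved, is zero. So each is $O(n\varepsilon)$, and $z_i=O(n^2\varepsilon)=o(1)$.

Let Black alternate above and below, using
$$(u,v)=(\tfrac\varepsilon4,0)\text{ at }w_1,\qquad(u,v)=(0,\tfrac\varepsilon4)\text{ at }w_n,\qquad u=v=\tfrac\varepsilon6\text{ elsewhere}.$$
Consecutive regions overlap only in a set of width $O(\varepsilon)$ and height $o(\varepsilon)$. Averaging (4.4) over the two phases cancels the terms $e_i/4$ and gives
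$$\Delta\ge\Big(\frac{n-2}{12}+\frac2{16}\Big)\varepsilon^2-o(n\varepsilon^2)=\Big(\frac n{12}-\frac1{24}\Big)\varepsilon^2-o(n\varepsilon^2).$$
The same reply works against the regular row for any $n$. With Lemma 5.1, it shows that the row concedes $(\frac1{12}+o(1))\varepsilon^2$ in case (ii).

**White's guarantee when $n^2\varepsilon\le5$.** White plays on the centre line with internal gaps $\bar g$ and $g_0=g_n=\bar g+\varepsilon^2/12$, where $ns=n\bar g+\varepsilon^2/12$. With the end correction to (4.4), theft from above $w_1$ yields at most
$$\frac{a_1}2+\frac{u(1-g_0)}2-u^2-\frac{g_1v}2-\frac{v^2}2\le\frac{a_1}2+\frac{(1-g_0)^2}{16}=\frac{\bar g}2+\frac{\varepsilon^2}{12}+O(\varepsilon^3).$$
The same holds below $w_1$ and at $w_n$. For every other black point, the proof of Lemma 5.1 gives the bound $\bar g/2+\varepsilon^2/12+o(\varepsilon^2)$. Summing over Black's $n$ points gives $\Delta\le(\frac n{12}-\frac1{24})\varepsilon^2+o(n\varepsilon^2)$, which proves (i). ∎

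White should leave the centre line soon after the range of Theorem 2(i) ends. If $n\to\infty$ with $n(n-\rho)=3\pi^2/4\approx7.4$, half a period of the wave $\frac12\sin(2t/\sqrt3)$ fits the arena. The construction above then holds Black to $(\frac5{64}+o(1))\varepsilon^2$, which already beats the row. We have not located this transition exactly, nor found the leading constant for bounded $n(n-\rho)>5$. Sharp constants in Theorem 1 when $\varepsilon$ stays away from zero, the square included, also remain open.
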